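\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{microtype,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\mom}[1]{\left\|#1\right\|_{\rm mom}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\conv}{\operatorname{conv}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}

\title{Resolving close point heat sources: sharp sensor counts and global stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
We study how many temperature sensors are needed to resolve at most $K$ constant point heat sources in $\R^d$, $d\geq2$, with no lower bound on their separation or strengths. A design is called resolving if its readings distinguish any two configurations as well, up to a constant factor, as the entire temperature field away from the sources. We prove that the least number of sensors in such a design has order $K^{1-1/d}$. Almost every placement of $C_dK^{1-1/d}$ sensors is resolving with any $2K$ sampling times, and with twice as many sensors a total of $O(K)$ readings suffices. No placement of fewer than $(d!)^{-1/d}K^{1-1/d}$ sensors is resolving, even with complete temperature histories. For a generic cluster of size $\delta$ observed by $S\geq d$ generic sensors, the smallest singular value of the Jacobian has order $\delta^\gamma$, where $\gamma$ is comparable to $K/S+K^{1/d}$. The close-pair estimates of Yang and Deng thereby become global and two-sided and extend to every source count. We also obtain an unconditional bound for total strength and weighted center, and the minimax orders for counting and locating the sources in Gaussian noise.
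\end{abstract}

\section{Introduction}

Locating heat sources from a few thermometers is a basic task in thermal monitoring. Its difficulty is concentrated in groups of nearby sources, whose responses diffusion makes almost identical. Part of the resulting loss of resolution would remain if the temperature were known everywhere outside the source region. Another part is caused by the limited number of sensors. It is natural to ask how many sensors remove the second part.

For exact data, Ling et al.\ \cite{Ling2006} related temperature histories to source--sensor distances, and Salman \cite{Salman2016} studied the recovery of point masses from spherical means. Jin and Zhou \cite{JinZhou2026} recently proved that time traces at any $dK+1$ sensors in affine general position identify $K$ positive sources among all finite positive configurations, and that some such placements of $dK$ sensors fail. These results concern uniqueness. Resolution was analyzed by Yang and Deng \cite{YangDeng2026}. For a pair at distance $\delta$, they showed that a local one-source fit leaves a residual of order $\delta^2$ if a projected curvature is nonzero, and that the smallest singular value of the two-source Jacobian is $O(\delta^3)$. They also obtained a conditional bound for aggregate parameters and a local Gaussian rejection limit. As they point out, their analysis gives no matching lower bound for the singular value, no control of remote fits, and no minimax rate for the count.

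More is known for other observation models. The exponents $2K-2$ for counting and $2K-1$ for recovery govern Fourier super-resolution \cite{Batenkov2021,LiuZhang2021}, and the latter also governs finite mixtures \cite{HeinrichKahn2018}. Doss et al.\ \cite{Doss2023} showed that the Hellinger distance between finite Gaussian mixtures is comparable to a difference of moments. Diab and Batenkov \cite{Diab2024,Diab2026} related the conditioning of multivariate clusters to polynomial interpolation, and Tokmagambetov \cite{Tokmagambetov2026} used Kergin interpolation to control colliding pairs of point defects. Thermal data have a specific restriction: however often it is read, a sensor sees only the distances from itself to the sources.

In this work, we determine the order of the number of sensors at which this restriction ceases to matter in the whole-space model. Let $F\mu$ be the vector of readings produced by a source measure $\mu$. We ask that
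\begin{equation}\label{eq:intro}
 \norm{F\mu-F\nu}_2\asymp
 \max_{|\alpha|\leq2K-1}\left|\int z^\alpha\,d(\mu-\nu)\right|
\end{equation}
uniformly over all configurations $\mu,\nu$ of at most $K$ sources in a compact region. The right-hand side dominates every temperature measurement made away from that region. Once \eqref{eq:intro} holds, further sensors can therefore improve only constants. Our main result, Theorem~\ref{thm:main}, shows that order $K^{1-1/d}$ sensors and order $K$ readings are necessary and simultaneously sufficient for \eqref{eq:intro}. In the plane, the least number of sensors lies between $\sqrt{K/2}$ and $\lceil10\sqrt K\rceil$. For large $K$, generic sensors thus give optimal stability in far smaller numbers than the $dK+1$ of the uniqueness theorem in \cite{JinZhou2026}.

The proof attaches to each limit of colliding configurations a harmonic polynomial that vanishes at the sensors unable to see it. This polynomial comes from the theory of spherical means \cite{Agranovsky1996}. A block-triangular rank argument, used by Alpers \cite{Alpers2026} in planar discrete tomography, shows that its homogenization has at most $2K$ independent derivatives. The central step is to prove that harmonic forms with so few derivatives constitute a family of dimension $O(K^{1-1/d})$, although the sources have order $K$ parameters.

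Section~\ref{sec:model} defines resolving designs and describes the information in one sensor. Section~\ref{sec:count} proves the main theorem and gives an explicit criterion for pairs. Section~\ref{sec:resolution} derives the consequences for close sources and noisy data, and Section~\ref{sec:conclusions} discusses the scope of the results.

\section{Thermal model and resolving designs}\label{sec:model}

\subsection{Sources and temperature readings}

Let $d\geq2$ and $\kappa>0$, and let $\mathcal Z\subset\R^d$ be compact with nonempty interior. Denote by $\mathcal M_K$ the set of nonnegative measures $\mu=\sum_ja_j\delta_{z_j}$ on $\mathcal Z$ with at most $K$ atoms. Throughout, $n=2K$, and $\mathcal S_n$ is the set of signed measures on $\mathcal Z$ with at most $n$ atoms. It contains all differences of elements of $\mathcal M_K$. We write $\lambda(\varphi)=\int\varphi\,d\lambda$.

The temperature governed by $\partial_tu-\kappa\Delta u=\lambda$ in $\R^d$, with $u(\cdot,0)=0$, is given for $b\notin\mathcal Z$ by
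\begin{equation}\label{eq:response}
 u_\lambda(b,t)=\lambda(h_t\circ\rho_b),\qquad
 \rho_b(z)=|z-b|^2,\qquad
 h_t(r)=\int_0^t(4\pi\kappa s)^{-d/2}e^{-r/(4\kappa s)}\,ds.
\end{equation}
A \emph{design} consists of sensors $b_1,\ldots,b_S\notin\mathcal Z$ and, for each sensor, $T$ distinct positive times $t_{i1},\ldots,t_{iT}$. The times may be common to all sensors. The $M=ST$ readings form the vector
\[
 F\lambda=\big(u_\lambda(b_i,t_{i\ell})\big)_{i,\ell}\in\R^M.
\]
Unless stated otherwise, constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, $\kappa$, $K$, $\mathcal Z$ and the design. Functions that are smooth near $\mathcal Z$ are extended to $\R^d$ by a fixed cutoff equal to one near $\mathcal Z$.

\subsection{Moments and the temperature field}

Let $\mathcal P_m$ be the space of polynomials of degree at most $m$ on $\R^d$. For a linear functional $\lambda$ defined at least on $\mathcal P_{n-1}$, put
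\[
 \mom\lambda=\Big(\sum_{|\alpha|\leq n-1}\lambda(z^\alpha)^2\Big)^{1/2}.
\]
Elements of $\mathcal P_{n-1}$ take arbitrary values at $n$ distinct points, so $\mom\lambda>0$ for nonzero $\lambda\in\mathcal S_n$. We call a design \emph{$K$-resolving} if
\begin{equation}\label{eq:resolving}
 \mom{\mu-\nu}\lesssim\norm{F\mu-F\nu}_2
 \qquad\text{for all }\mu,\nu\in\mathcal M_K.
\end{equation}

The meaning of this definition follows from Kergin interpolation \cite{Kergin1980,Micchelli1980}. For $Z=(z_1,\ldots,z_n)\in(\R^d)^n$, with repetitions allowed, and smooth $\varphi$, set
\begin{equation}\label{eq:kergin}
 \Pi_Z\varphi(z)=\sum_{j=0}^{n-1}\int_{\triangle_j}
 D^j\varphi(\tau_0z_1+\cdots+\tau_jz_{j+1})[z-z_1,\ldots,z-z_j]\,d\tau.
\end{equation}
Here $\triangle_j=\{\tau\in[0,1]^{j+1}:\sum_i\tau_i=1\}$ carries the uniform measure of mass $1/j!$. We use the known fact that $\Pi_Z\varphi\in\mathcal P_{n-1}$ agrees with $\varphi$ at every $z_j$. By \eqref{eq:kergin}, its coefficients are smooth in $Z$, including where nodes collide.

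\begin{proposition}\label{prop:upper}
For $\lambda\in\mathcal S_n$ and smooth $\varphi$,
\begin{equation}\label{eq:upper}
 |\lambda(\varphi)|\lesssim\norm\varphi_{C^{n-1}(\conv\mathcal Z)}\mom\lambda.
\end{equation}
In particular, $\norm{F\lambda}_2\lesssim\mom\lambda$ for every design. If $\Omega$ is compact and disjoint from $\mathcal Z$, and $t_*>0$, then $\sup_{\Omega\times(0,t_*]}|u_\lambda|\leq C\mom\lambda$ with $C$ independent of $\lambda$.
\end{proposition}
\begin{proof}
Choose $Z\in\mathcal Z^n$ listing all atoms of $\lambda$. Then $\lambda(\varphi)=\lambda(\Pi_Z\varphi)$, and \eqref{eq:kergin} bounds the coefficients of $\Pi_Z\varphi$ by a multiple of the stated norm. Each derivative of $h_t\circ\rho_b$ is bounded near $\mathcal Z$, uniformly for $b\in\Omega$ and $0<t\leq t_*$.
\end{proof}

The readings of a resolving design therefore control the difference of two temperature fields on all of $\Omega\times(0,t_*]$. Conversely, suppose that a design has this property for some $\Omega$ with nonempty interior. Theorem~\ref{thm:main} provides a resolving design inside $\Omega\times(0,t_*]$, so the original design is resolving too.

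\subsection{The information in one sensor}

A complete time trace determines the distribution of source--sensor distances \cite{JinZhou2026}. We need a quantitative version with finitely many times, uniform as distances coalesce.

\begin{proposition}\label{prop:sensor}
Let $b\notin\mathcal Z$ and $0<t_1<\cdots<t_n$. For every univariate polynomial $f$, there is a constant $C_f$ such that
\begin{equation}\label{eq:sensor}
 |\lambda(f\circ\rho_b)|\leq C_f\max_{1\leq\ell\leq n}|u_\lambda(b,t_\ell)|
 \qquad\text{for all }\lambda\in\mathcal S_n.
\end{equation}
\end{proposition}
\begin{proof}
Let $I\subset(0,\infty)$ be a compact interval containing $\rho_b(\mathcal Z)$. For $r\in I^n$, consider the matrix of divided differences
\[
 H(r)=\big(h_{t_\ell}[r_1,\ldots,r_j]\big)_{\ell,j=1}^n.
\]
It is continuous in $r$, with the usual interpretation at repeated nodes. We claim that it is invertible. Suppose that $H(r)w=0$, write $e_v(r)=e^{-vr}$, and put $E(v)=\sum_jw_je_v[r_1,\ldots,r_j]$. The function
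\[
 \sum_jw_jh_t[r_1,\ldots,r_j]
 =\int_0^t(4\pi\kappa s)^{-d/2}E\Big(\frac1{4\kappa s}\Big)\,ds
\]
vanishes at $t=0,t_1,\ldots,t_n$. By Rolle's theorem, $E$ has $n$ distinct real zeros. But $E$ is a combination of the $n$ functions $v^pe^{-r_jv}$, where $p$ is less than the multiplicity of $r_j$. A nonzero combination of these has at most $n-1$ real zeros, as one sees inductively by dividing by one exponential and differentiating. Hence $E=0$. Since $e_v[r_1,\ldots,r_j]=(-v)^{j-1}/(j-1)!+O(v^j)$ as $v\to0$, this forces $w=0$.

By compactness, $H(r)^{-1}$ is bounded on $I^n$. Given $\lambda$ supported on $z_1,\ldots,z_n\in\mathcal Z$, take $r_j=\rho_b(z_j)$. Newton's interpolation formula gives, for every smooth $f$ on $(0,\infty)$,
\[
 \lambda(f\circ\rho_b)=\sum_{j=1}^nw_jf[r_1,\ldots,r_j],
 \qquad w_j=\lambda\Big(\prod_{l<j}(\rho_b-r_l)\Big).
\]
The choices $f=h_{t_\ell}$ show that $H(r)w$ is the vector of readings. This bounds $w$, and the same formula then gives \eqref{eq:sensor}.
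\end{proof}

\section{Sensor counts for full resolution}\label{sec:count}

We first reduce \eqref{eq:resolving} to a question about zeros of harmonic polynomials, then count the parameters of the polynomials that can occur. We use the following standard properties of semialgebraic sets \cite{BCR1998}. Such a set is a finite union of smooth semialgebraic manifolds. Its closure and its projections are semialgebraic and have no larger dimension. Its dimension is at most that of a projection plus the largest fiber dimension.

\subsection{Collision limits and blind sensors}

Let $\Gamma_0$ consist of the pairs $(Z,L)$ in which $Z\in\mathcal Z^n$, $L$ is the restriction to $\mathcal P_{n-1}$ of a signed measure supported on the entries of $Z$, and $\mom L=1$. Let $\Gamma$ be its closure, which is compact, and define
\[
 \lambda_\omega=L\circ\Pi_Z\quad\text{for }\omega=(Z,L),\qquad
 \Lambda=\{\lambda_\omega:\omega\in\Gamma\}.
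\]
As $\omega$ ranges over $\Gamma_0$, the functionals $\lambda_\omega$ are exactly the elements of $\mathcal S_n$ with unit moment norm. For fixed smooth $\varphi$, the number $\lambda_\omega(\varphi)$ is continuous in $\omega$. Passing to limits shows that each $\lambda=\lambda_{(Z,L)}\in\Lambda$ is a distribution supported on the entries of $Z$, that $\mom\lambda=1$, and that
\begin{equation}\label{eq:rank}
 \text{the bilinear form }(\varphi,\psi)\mapsto\lambda(\varphi\psi)
 \text{ has rank at most }n.
\end{equation}
We define $u_\lambda$ and $F\lambda$ by \eqref{eq:response}. Compactness of $\Gamma$ and homogeneity give
\begin{equation}\label{eq:criterion}
 F\lambda\ne0\ \text{ for all }\lambda\in\Lambda
 \quad\Longrightarrow\quad\text{the design is $K$-resolving}.
\end{equation}

Call a sensor $b$ \emph{blind} to $\lambda\in\Lambda$ if $\lambda(\rho_b^j)=0$ for all $j\geq0$. Inequality \eqref{eq:sensor} extends to $\Lambda$ by continuity. A sensor at which $u_\lambda$ vanishes at $2K$ distinct positive times is therefore blind.

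Let $\mathcal H_k$ be the space of real forms (homogeneous polynomials) of degree $k$ in $\xi=(s,b)\in\R\times\R^d$. For $P\in\mathcal H_k$, let $\len(P)$ be the dimension of the span of $P$ and its partial derivatives of all orders. Define the real algebraic cone
\[
 \mathcal C_k=\{P\in\mathcal H_k:\ \Delta_bP=0,\ \len(P)\leq n\}.
\]
In the next statement, harmonicity is the classical observation found in \cite{Agranovsky1996}, and the rank argument is that of \cite[Lemma~3.1]{Alpers2026}, applied on a paraboloid.

\begin{proposition}\label{prop:form}
For each $\lambda\in\Lambda$, there are $k\leq n-1$ and a nonzero $P\in\mathcal C_k$ such that $P(1,b)=\lambda(\rho_b^k)$ for all $b\in\R^d$. In particular, $P(1,\cdot)$ vanishes at every blind sensor.
\end{proposition}
\begin{proof}
Put $\zeta(z)=(|z|^2,-2z)\in\R^{d+1}$. Let $k$ be the least degree of a form $q$ with $\lambda(q(\zeta))\ne0$. Since $\mom\lambda=1$, we have $k\leq n-1$. By minimality, $\lambda$ annihilates every polynomial in $\zeta$ of degree less than $k$. The form
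\[
 P(\xi)=\lambda\big((\xi\cdot\zeta)^k\big)
\]
is nonzero. Because $\rho_b=(1,b)\cdot\zeta+|b|^2$, it satisfies $P(1,b)=\lambda(\rho_b^k)$. It is trivially harmonic in $b$ if $k\leq1$. For $k\geq2$,
\[
 \Delta_bP=4k(k-1)\,\lambda\big(|z|^2(\xi\cdot\zeta)^{k-2}\big)=0,
\]
since the argument of $\lambda$ has degree $k-1$ in $\zeta$.

For $q\in\mathcal H_j$ with $j\leq k$,
\[
 q(\partial)P(\xi)=\frac{k!}{(k-j)!}\,\lambda\big(q(\zeta)(\xi\cdot\zeta)^{k-j}\big).
\]
Let $B_{ij}$ be the matrix of the pairing $(q,q')\mapsto\lambda(q(\zeta)q'(\zeta))$ on $\mathcal H_i\times\mathcal H_j$. The last identity shows that the derivatives of $P$ of order $j$ span a space of dimension $\operatorname{rank}B_{j,k-j}$. The block matrix $(B_{ij})_{i,j=0}^k$ has rank at most $n$ by \eqref{eq:rank}, and its blocks vanish when $i+j<k$. Its rank is thus at least the sum of the ranks of its antidiagonal blocks, which is $\len(P)$.
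\end{proof}

\subsection{Harmonic forms with few derivatives}

Harmonicity limits the size of $\mathcal C_k$ for small $k$. For large $k$, the bound on $\len(P)$ is the stronger restriction. The two balance when $k$ has order $K^{1/d}$. Set
\begin{equation}\label{eq:constant}
 C_d=\left(\frac{2\,\{(d+1)2^{d+2}\}^{d-1}}{(d-1)!}\right)^{1/d},
 \qquad S_K=\big\lceil C_dK^{1-1/d}\big\rceil,
\end{equation}
so that $C_2<10$ and $C_3<26$.

\begin{proposition}\label{prop:dimension}
For every $k\geq0$, $\dim\mathcal C_k\leq C_dK^{1-1/d}$.
\end{proposition}
\begin{proof}
Put $N=k+d+1$. The map $P\mapsto P(1,\cdot)$ embeds $\mathcal C_k$ in the space of harmonic polynomials of degree at most $k$. Hence
\begin{equation}\label{eq:low}
 \dim\mathcal C_k\leq\binom{k+d-1}{d-1}+\binom{k+d-2}{d-1}
 \leq\frac{2N^{d-1}}{(d-1)!}.
\end{equation}

For the second bound, partition $\mathcal C_k$ into finitely many smooth manifolds on which each map $\mathcal H_j\ni q\mapsto q(\partial)P$, $0\leq j\leq k$, has constant rank. Fix $P$ in one of them, and let $\mathcal I=\{q:q(\partial)P=0\}$. This is a homogeneous ideal of codimension $\len(P)\leq n$. Let $P_\tau$ be a smooth curve in the manifold with $P_0=P$ and velocity $\dot P$, and let $q\in\mathcal I\cap\mathcal H_j$ with $j\leq k$. Constancy of the rank gives a smooth curve $q_\tau\in\mathcal H_j$ with $q_0=q$ and $q_\tau(\partial)P_\tau=0$. Differentiating yields $\dot q(\partial)P+q(\partial)\dot P=0$, and applying $q(\partial)$ gives
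\begin{equation}\label{eq:tangent}
 q^2(\partial)\dot P=0.
\end{equation}
This is the usual tangent-space calculation for catalecticant loci \cite{Iarrobino1999}.

Order monomials lexicographically, and let $\mathcal B\subset\mathbb N_0^{d+1}$ be the set of exponents that are not leading exponents of elements of $\mathcal I$. The corresponding monomials are independent modulo $\mathcal I$, so $|\mathcal B|\leq n$. Since $\mathcal I$ is an ideal, $\mathcal B$ is closed under decreasing coordinates. The same is true of
\[
 \mathcal B'=\{\alpha\in\mathbb N_0^{d+1}:\lfloor\alpha/2\rfloor\in\mathcal B\},
 \qquad |\mathcal B'|\leq2^{d+1}n,
\]
where the floor is taken coordinatewise. Write $\mathcal B'_k=\{\alpha\in\mathcal B':|\alpha|=k\}$.

If $|\alpha|=k$ and $\alpha\notin\mathcal B'$, there is a homogeneous $q\in\mathcal I$ with leading exponent $\beta=\lfloor\alpha/2\rfloor$. The form $\xi^{\alpha-2\beta}q^2\in\mathcal H_k$ has leading exponent $\alpha$, and by \eqref{eq:tangent} it annihilates every tangent vector at $P$. Forms with distinct leading exponents are independent, and the pairing $(q,Q)\mapsto q(\partial)Q$ is nondegenerate on $\mathcal H_k$. The tangent space therefore has dimension at most $|\mathcal B'_k|$.

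Fix a coordinate $i$. The sets $\{\alpha-le_i:0\leq l\leq\alpha_i\}$, $\alpha\in\mathcal B'_k$, lie in $\mathcal B'$. They are disjoint, because distinct exponents of equal degree differ in a coordinate other than $i$. Thus $\sum_{\alpha\in\mathcal B'_k}(\alpha_i+1)\leq|\mathcal B'|$. Summing over the $d+1$ coordinates gives $N|\mathcal B'_k|\leq(d+1)|\mathcal B'|$, and so
\begin{equation}\label{eq:high}
 \dim\mathcal C_k\leq\frac{(d+1)2^{d+2}K}{N}.
\end{equation}
Multiplying \eqref{eq:low} by the $(d-1)$st power of \eqref{eq:high} eliminates $N$ and proves the claim.
\end{proof}

\subsection{Necessary and sufficient numbers of sensors and readings}

Let $\Sigma$ be a nonempty open subset of $\R^d$, or of a sphere in $\R^d$, that is disjoint from $\mathcal Z$. It represents the positions available for sensors, and it carries Lebesgue or surface measure accordingly.

\begin{theorem}[Sharp order of the sensor count]\label{thm:main}
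Let $d\geq2$ and $K\geq1$, and let $S_K$ be given by \eqref{eq:constant}.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $S\geq S_K$. For all $(b_1,\ldots,b_S)\in\Sigma^S$ outside a closed null set, every design with these sensors and $T\geq2K$ is $K$-resolving.
\item For the same sensors, if $(S-S_K+1)T\geq2(d+1)K$, then almost every choice of $(t_{i\ell})\in(0,\infty)^{ST}$ gives a $K$-resolving design. In particular, $2S_K$ sensors and at most $4(d+1)K+2S_K$ readings suffice.
\item Every $K$-resolving design satisfies
\[
 S\geq(d!)^{-1/d}K^{1-1/d},\qquad M\geq(d+1)K.
\]
More generally, let $b_1,\ldots,b_S\notin\mathcal Z$ be arbitrary. If, for some $C,\beta>0$,
\begin{equation}\label{eq:holder}
 \mom{\mu-\nu}\leq C\Big(\max_i\sup_{t>0}|u_{\mu-\nu}(b_i,t)|\Big)^\beta
\end{equation}
for all $\mu,\nu\in\mathcal M_K$ of total strength one, then $\beta\leq(d!)^{1/d}S/K^{1-1/d}$.
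\end{enumerate}
\end{theorem}

\begin{proof}
(i) We use an incidence count of the kind introduced by Heintz and Schnorr \cite{Heintz1980}. Let $Y$ be $\R^d$ or the sphere containing $\Sigma$, and let $d'=\dim Y$. For nonzero $P\in\mathcal C_k$, the harmonic polynomial $P(1,\cdot)$ does not vanish identically on $Y$; for a sphere, this follows from the maximum principle. As $Y$ is a connected analytic manifold, the zero set in $Y$ has dimension at most $d'-1$. By Proposition~\ref{prop:dimension}, the semialgebraic set
\[
 \{(P,b_1,\ldots,b_{S_K})\in\mathcal C_k\times Y^{S_K}:
 |P|=1,\ P(1,b_i)=0\text{ for all }i\},
\]
where $|P|$ is the Euclidean norm of the coefficients, has dimension at most
\[
 S_K-1+S_K(d'-1)<S_Kd'.
\]
The closure of its projection to $Y^{S_K}$ is therefore null. Exclude these sets for every $k\leq n-1$ and every choice of $S_K$ of the $S$ sensors. The excluded set does not depend on $\mathcal Z$. For the remaining placements, Proposition~\ref{prop:form} shows that
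\begin{equation}\label{eq:fewblind}
 \text{at most $S_K-1$ sensors are blind to any given $\lambda\in\Lambda$.}
\end{equation}
If $T\geq2K$ and $F\lambda=0$, all sensors are blind to $\lambda$. This is impossible, and \eqref{eq:criterion} applies.

(ii) The argument is a parameter count for analytic families, in the spirit of \cite{Sontag2002}. Enlarge $\mathcal Z$ to a finite union of closed balls avoiding the sensors; \eqref{eq:fewblind} remains valid. Now $\Gamma_0$ is semialgebraic, and its fibers over $\mathcal Z^n$ have dimension at most $n-1$. Thus $\Gamma$ is a finite union of smooth manifolds of dimension at most $(d+1)n-1$.

By \eqref{eq:kergin}, $U_i(\omega,t)=u_{\lambda_\omega}(b_i,t)$ is the restriction of a function smooth in $(\omega,t)$. For $\omega\in\Gamma$, it is analytic in $t>0$, since $\lambda_\omega$ is a finite combination of derivatives at points of $\mathcal Z$. It is not identically zero in $t$ unless $b_i$ is blind to $\lambda_\omega$.

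Suppose that $F\lambda_\omega=0$ for some $\omega\in\Gamma$. By \eqref{eq:fewblind}, there are a set $I$ of $S-S_K+1$ sensor indices and integers $p_{i\ell}\geq0$ such that
\[
 \partial_t^{p_{i\ell}}U_i(\omega,t_{i\ell})=0,\qquad
 \partial_t^{p_{i\ell}+1}U_i(\omega,t_{i\ell})\ne0
 \qquad(i\in I,\ 1\leq\ell\leq T).
\]
Fix $I$, these integers, and one of the manifolds making up $\Gamma$. The Jacobian of the displayed equations with respect to the times $t_{i\ell}$, $i\in I$, is diagonal and invertible. The solutions $(\omega,(t_{i\ell}))$ thus form a manifold of dimension at most
\[
 (d+1)n-1+ST-|I|T<ST,
\]
whose projection to the times is null. There are countably many such manifolds, so \eqref{eq:criterion} applies for almost all times. For the last assertion, take $S=2S_K$ and $T=\lceil2(d+1)K/S_K\rceil$.

(iii) Let $m$ be the least integer with $\binom{m+d}{d}\geq K+1$. Then $1\leq m\leq K\leq n-1$, and
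\[
 \frac{m^d}{d!}\leq\binom{m-1+d}{d}\leq K.
\]
Choose points $x_0,\ldots,x_K$ and polynomials $L_0,\ldots,L_K\in\mathcal P_m$ with $L_j(x_l)=1$ for $j=l$ and $L_j(x_l)=0$ otherwise. Let $c$ be interior to $\mathcal Z$, and put $p=\lceil K/S\rceil$. For small $\delta>0$, impose on $\lambda=\sum_{j=0}^Kw_j\delta_{c+\delta x_j}$ the conditions
\begin{equation}\label{eq:cancel}
 \lambda(1)=0,\qquad\lambda(\rho_{b_i}^l)=0
 \quad(1\leq i\leq S,\ 1\leq l\leq p-1).
\end{equation}
These are $1+S(p-1)\leq K$ linear equations in $K+1$ unknowns. Take a solution with $\sum_j|w_j|=2$. The positive and negative parts of $\lambda$ then have total strength one and at most $K$ atoms each.

Since $d/2+p>1$, \eqref{eq:response} shows that $h_t^{(p)}$ is bounded on compact subsets of $(0,\infty)$, uniformly in $t>0$. Expand $h_t$ about $\rho_{b_i}(c)$ to degree $p-1$. By \eqref{eq:cancel}, only the remainder contributes to $u_\lambda(b_i,t)$, so
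\[
 \max_i\sup_{t>0}|u_\lambda(b_i,t)|=O(\delta^p).
\]
On the other hand, $w_j=\lambda(L_j((\cdot-c)/\delta))$, and this polynomial has coefficients $O(\delta^{-m})$. Hence $\delta^m=O(\mom\lambda)$. Letting $\delta\to0$ in \eqref{eq:holder} gives
\[
 \beta\leq\frac mp\leq\frac{(d!\,K)^{1/d}S}{K}.
\]
A resolving design satisfies \eqref{eq:holder} with $\beta=1$, which gives the bound on $S$. It also defines a continuous injection from an open set of source parameters in $\R^{(d+1)K}$ into $\R^M$. Invariance of domain gives $M\geq(d+1)K$.
\end{proof}

Part (iii) shows that denser temporal sampling cannot replace sensors. If $S=o(K^{1-1/d})$, even the best H\"older exponent for recovering the moments from complete histories tends to zero.

\subsection{An explicit criterion for pairs}

The constant in \eqref{eq:constant} is wasteful for small $K$. For $K=2$, the forms in Proposition~\ref{prop:form} can be listed, which gives a condition that can be checked for a given layout.

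\begin{proposition}\label{prop:pair}
Let $T\geq4$. Suppose that the sensors lie neither in one hyperplane nor in the union of two perpendicular hyperplanes whose intersection meets $\conv\mathcal Z$. Then the design is $2$-resolving.
\end{proposition}
\begin{proof}
Otherwise all sensors are blind to some $\lambda\in\Lambda$. Let $P$ be the form constructed in Proposition~\ref{prop:form}, so that $k\leq3$ and $\len(P)\leq4$. The zero set of $P(1,\cdot)$ is not contained in a hyperplane, which excludes $k\leq1$. It also excludes $k=3$: the derivatives of each order $0,\ldots,3$ would span a line, making $P$ the cube of a linear form. Thus $P$ is a quadratic form of rank $\len(P)-2\leq2$. For the same reason it is indefinite, and $P(1,\cdot)$ is a product of two nonconstant affine functions. Harmonicity makes their zero hyperplanes $H_1,H_2$ perpendicular.

A rigid motion changes $\zeta$ by an invertible affine map, so $k$ and the function $P(1,b)=\lambda(\rho_b^k)$ do not depend on the coordinates. Choose coordinates $x_1,\ldots,x_d$ with $H_j=\{x_j=0\}$. Then $\lambda$ annihilates every product of two of the functions $1,x_1,\ldots,x_d,|x|^2$, except for $x_1x_2$, on which it is nonzero.

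Let $\mathcal J$ be the ideal of polynomials $f$ with $\lambda(fg)=0$ for all polynomials $g$. It has codimension at most four by \eqref{eq:rank}. The matrix of the pairing on $1,x_1,x_2,x_1x_2$ is antitriangular and invertible, so these functions form a basis modulo $\mathcal J$. Each of $|x|^2,x_3,\ldots,x_d$ pairs to zero with $1,x_1,x_2$, and is therefore congruent to a constant.

Some sensor $b$ lies in $H_1\setminus H_2$. For it, $\rho_b$ is congruent to a nonconstant affine function of $x_2$, so blindness implies that $\lambda$ annihilates all polynomials in $x_2$. Every polynomial even in $x_1$ is a polynomial in $|x|^2,x_2,\ldots,x_d$, and is hence annihilated too. A distribution with finite support is determined by its values on polynomials, so $\lambda$ is odd under reflection in $H_1$. The same holds for $H_2$. The support of $\lambda$ is thus a nonempty subset of $\mathcal Z$ invariant under both reflections. Its centroid lies in $H_1\cap H_2\cap\conv\mathcal Z$, a contradiction.
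\end{proof}

The second excluded geometry is a real obstruction when the intersection meets the interior of $\mathcal Z$. By the familiar reflection construction \cite{Agranovsky1996,JinZhou2026}, the two diagonal pairs of a small rectangle symmetric about both hyperplanes then give identical readings.

The planar experiments of \cite{YangDeng2026} use $\mathcal Z=[-0.7,0.7]^2$ and the sensors $(0,\pm1)$ and $(\pm1/\sqrt2,-1/\sqrt2)$. The only perpendicular pair of lines covering these four points meets at $(0,-1/\sqrt2)\notin\mathcal Z$. That four-sensor layout is therefore $2$-resolving. The three-sensor layout obtained by omitting $(0,-1)$ is not, since a side and an altitude of the sensor triangle meet at the interior point $(1/2,(1-\sqrt2)/2)$.

\section{Close-source sensitivity and resolution}\label{sec:resolution}

We now treat the three tasks distinguished in \cite{YangDeng2026}: estimating aggregate quantities, detecting additional sources, and estimating individual parameters. In this section $\mathcal Z$ is convex. For $y\in\R^M$, define the global residual
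\[
 \mathcal R_k(y)=\inf_{\nu\in\mathcal M_k}\norm{y-F\nu}_2.
\]

\subsection{Aggregate recovery and global residuals}

For nonzero $\mu=\sum_ja_j\delta_{z_j}$, put $A_\mu=\sum_ja_j$ and $c_\mu=A_\mu^{-1}\sum_ja_jz_j$. These quantities do not require a resolving design.

\begin{proposition}\label{prop:aggregate}
Suppose that $T\geq2K$ and that $d+1$ of the sensors are affinely independent. For all nonzero $\mu,\nu\in\mathcal M_K$,
\begin{equation}\label{eq:aggregate}
 |A_\mu-A_\nu|+A_\mu|c_\mu-c_\nu|\lesssim\norm{F\mu-F\nu}_2,
 \qquad
 \mathcal R_1(F\mu)\asymp\sum_ja_j|z_j-c_\mu|^2.
\end{equation}
\end{proposition}
\begin{proof}
The differences $\rho_{b_i}-\rho_{b_1}$ are affine in $z$, and their gradients span $\R^d$. Thus $z$ is an affine function of $(\rho_{b_i}(z))_i$. Proposition~\ref{prop:sensor}, with $f(r)=1$ and $f(r)=r$, therefore bounds the moments of $\mu-\nu$ of degree at most one. The first estimate follows from $A_\mu(c_\mu-c_\nu)=(\mu-\nu)(z-c_\nu)$ and $c_\nu\in\mathcal Z$.

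Now let $\nu=a\delta_x\in\mathcal M_1$, with $a\geq0$. Apply Proposition~\ref{prop:sensor} to $f(r)=(r-\rho_{b_i}(x))^2$, a combination of $1,r,r^2$ with bounded coefficients. This gives
\[
 \sum_ja_j|z_j-c_\mu|^2\leq\sum_ja_j|z_j-x|^2
 \lesssim\sum_{i,j}a_j\{\rho_{b_i}(z_j)-\rho_{b_i}(x)\}^2
 \lesssim\norm{F\mu-F\nu}_2.
\]
For the reverse bound, take $\nu=A_\mu\delta_{c_\mu}$ and expand the response to first order about $c_\mu$, as in \cite[Proposition~6]{YangDeng2026}.
\end{proof}

If the noise has norm at most $\eta$, every nonzero fit in $\mathcal M_K$ with residual at most $\epsilon$ thus has aggregate error $O(\epsilon+\eta)$ in the sense of \eqref{eq:aggregate}. Compared with \cite[Proposition~9]{YangDeng2026}, no rank hypothesis, neighborhood condition or cluster-spread term is needed. For a pair at distance $\delta$, the second estimate reads $\mathcal R_1(F\mu)\asymp\delta^2a_1a_2/(a_1+a_2)$. The projected curvature in \cite[Proposition~7]{YangDeng2026} is therefore never zero for these designs, and no remote fit improves on the quadratic order.

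\begin{proposition}\label{prop:residual}
Let the design be $K$-resolving, and let $\mu$ consist of $k$ distinct positive sources, $1\leq k\leq K$. Then
\begin{equation}\label{eq:residual}
 \mathcal R_{k-1}(F\mu)\gtrsim\min_j\,a_j\prod_{l\ne j}|z_j-z_l|^2.
\end{equation}
If the sources are collinear, the two sides are comparable.
\end{proposition}
\begin{proof}
There is a unit vector $v$ such that the numbers $x_j=v\cdot z_j$ satisfy $|x_j-x_l|\gtrsim|z_j-z_l|$ for all $j\ne l$. Indeed, $\binom k2$ sufficiently thin equatorial bands cannot cover the unit sphere. Let $\nu\in\mathcal M_{k-1}$ be supported on $y_1,\ldots,y_{k-1}\in\mathcal Z$, and put $q(x)=\prod_l(x-v\cdot y_l)$. The polynomial $q(v\cdot z)^2$ has degree $2k-2$, has bounded coefficients, and vanishes on the support of $\nu$. By \eqref{eq:resolving},
\[
 \sum_ja_jq(x_j)^2\lesssim\norm{F\mu-F\nu}_2.
\]
Since $q$ is monic of degree $k-1$, we have $\sum_jq(x_j)/\prod_{l\ne j}(x_j-x_l)=1$. Hence $|q(x_j)|\geq k^{-1}\prod_{l\ne j}|x_j-x_l|$ for some $j$, which proves \eqref{eq:residual}.

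The upper bound is trivial for $k=1$. For $k\geq2$ collinear sources, let $x$ be arc length on their line, and let $\nu$ be the Gaussian quadrature rule for $\mu$ with $k-1$ nodes. Its weights are positive, and its nodes lie in the convex hull of the sources. The Gaussian error formula gives $\norm{F\mu-F\nu}_2\lesssim\mu(\pi^2)$, where $\pi$ is the monic orthogonal polynomial of degree $k-1$. This polynomial minimizes $\mu(\pi^2)$ among monic polynomials of that degree. Comparison with $\prod_{l\ne j}(x-x_l)$ for each $j$ completes the proof.
\end{proof}

\subsection{Sensitivity of individual parameters}

Let $J_K$ be the Jacobian of the readings with respect to $(z_1,a_1,\ldots,z_K,a_K)$, at distinct locations and positive strengths. Write $s_{\min}(J)=\inf_{|w|=1}\norm{Jw}_2$.

To describe a cluster, fix an interior point $c$ of $\mathcal Z$, positive strengths, and a shape $X=(x_1,\ldots,x_K)$ of distinct points, and put $z_j=c+\delta x_j$. Let $J^\delta$ be the Jacobian with respect to $(x_1,a_1,\ldots,x_K,a_K)$, so that displacements are measured relative to the cluster size. Let $m(X)$ be the least $m$ such that elements of $\mathcal P_m$ take arbitrary values and gradients at $x_1,\ldots,x_K$. In statements about $\delta\to0$, constants may also depend on $c$, $X$ and the strengths.

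\begin{proposition}\label{prop:jacobian}
Let $K\geq2$, and let the design be $K$-resolving. If the sources have minimum separation $\delta_{\min}$, then
\begin{equation}\label{eq:jacobian}
 s_{\min}(J_K)\gtrsim\min\{1,a_1,\ldots,a_K\}\,\delta_{\min}^{2K-1}.
\end{equation}
For every shape, $m(X)\leq2K-1$ and $s_{\min}(J^\delta)\asymp\delta^{m(X)}$ as $\delta\to0$. The upper bound $s_{\min}(J^\delta)\lesssim\delta^{m(X)}$ holds for every design.
\end{proposition}
\begin{proof}
For $w=(v_1,\alpha_1,\ldots,v_K,\alpha_K)$, we have $J_Kw=F\lambda_w$, where
\[
 \lambda_w(\varphi)=\sum_j\{\alpha_j\varphi(z_j)+a_jv_j\cdot\nabla\varphi(z_j)\}.
\]
At interior locations, $\lambda_w$ is a limit of difference quotients of elements of $\mathcal M_K$. Inequality \eqref{eq:resolving} and Proposition~\ref{prop:upper} therefore give
\begin{equation}\label{eq:linear}
 \norm{J_Kw}_2\asymp\mom{\lambda_w},
\end{equation}
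and this extends to all locations by continuity. The polynomial $p_j(z)=\prod_{l\ne j}|z-z_l|^2/|z_j-z_l|^2$ has coefficients $O(\delta_{\min}^{2-2K})$, and $|\nabla p_j(z_j)|\lesssim\delta_{\min}^{-1}$. Moreover,
\[
 \lambda_w\big(p_j(z)(z-z_j)\big)=a_jv_j,\qquad
 \lambda_w\big(p_j(z)\{1-\nabla p_j(z_j)\cdot(z-z_j)\}\big)=\alpha_j.
\]
These test polynomials have degree at most $2K-1$. This proves \eqref{eq:jacobian} and $m(X)\leq2K-1$.

In cluster coordinates, put $\widetilde\lambda_w(\psi)=\sum_j\{\alpha_j\psi(x_j)+a_jv_j\cdot\nabla\psi(x_j)\}$. Using moments centered at $c$ in \eqref{eq:linear}, we obtain
\[
 \norm{J^\delta w}_2\asymp\sum_{|\beta|\leq2K-1}\delta^{|\beta|}\,|\widetilde\lambda_w(x^\beta)|.
\]
By the definition of $m(X)$, the terms with $|\beta|\leq m(X)$ sum to at least a multiple of $\delta^{m(X)}|w|$. By its minimality, some $w\ne0$ makes all terms with $|\beta|<m(X)$ vanish. The resulting upper bound uses only Proposition~\ref{prop:upper}.
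\end{proof}

For $K=2$, \eqref{eq:jacobian} is the lower bound matching \cite[Proposition~8]{YangDeng2026}. Thus $s_{\min}(J_2)\asymp|z_1-z_2|^3$, uniformly in position and direction, when the strengths are bounded below. By Proposition~\ref{prop:pair}, this applies to the planar four-sensor layout of that paper.

Collinear shapes have $m(X)=2K-1$, but generic shapes are much better conditioned. For $m\geq5$, the Alexander--Hirschowitz theorem \cite{Alexander1995} states that a generic shape has $m(X)\leq m$ exactly when $\binom{m+d}{d}\geq(d+1)K$. Hence $m(X)\sim\{(d+1)!\,K\}^{1/d}$ as $K\to\infty$. The next result shows how this advantage is lost when there are too few sensors.

\begin{proposition}[Sensor count and cluster sensitivity]\label{prop:tradeoff}
Let $K\geq2$, $S\geq d$ and $T\geq2K$, and fix $c$. For almost every sensor placement in $(\R^d\setminus\mathcal Z)^S$ and almost every shape $X$, and for any times and positive strengths, $s_{\min}(J^\delta)\asymp\delta^\gamma$ as $\delta\to0$, where
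\begin{equation}\label{eq:tradeoff}
 \max\Big\{\frac KS,K^{1/d}\Big\}\leq\gamma\leq C_d'\Big(\frac KS+K^{1/d}\Big)
\end{equation}
and $C_d'$ depends only on $d$.
\end{proposition}
\begin{proof}
We first bound $s_{\min}(J^\delta)$ from above. Counting dimensions gives
\[
 (d+1)K\leq\binom{m(X)+d}{d}\leq(d+1)\,m(X)^d,
\]
so Proposition~\ref{prop:jacobian} yields $s_{\min}(J^\delta)\lesssim\delta^{K^{1/d}}$. Also, some unit vector $w$ makes the functional $\varphi\mapsto\widetilde\lambda_w(\varphi(c+\delta\,\cdot))$ satisfy the at most $K$ equations \eqref{eq:cancel}, with $p=\lceil K/S\rceil$. The Taylor remainder used there is $O(\delta^p)$ at the points $x_j$, together with its gradient in $x$. Hence $s_{\min}(J^\delta)\lesssim\delta^p$.

For the lower bound, put $\eta_i=2(c-b_i)$, so that $\rho_{b_i}(c+\delta x)-\rho_{b_i}(c)=\delta(\eta_i\cdot x+\delta|x|^2)$. Proposition~\ref{prop:sensor}, applied to difference quotients, gives for each $l\geq0$
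\[
 \delta^l\,\big|\widetilde\lambda_w\big((\eta_i\cdot x+\delta|x|^2)^l\big)\big|
 \leq C_l\norm{J^\delta w}_2.
\]
Let $E_m$ be the span of the powers $(\eta_i\cdot x)^l$, $1\leq i\leq S$, $0\leq l\leq m$. Suppose that elements of $E_m$ take arbitrary values and gradients on $X$. Then the map $w\mapsto(\widetilde\lambda_w((\eta_i\cdot x+\delta|x|^2)^l))_{i,\,l\leq m}$ is injective at $\delta=0$, and hence uniformly bounded below for small $\delta$. It follows that $s_{\min}(J^\delta)\gtrsim\delta^m$. The interpolation property fails only where certain minors, polynomial in $(\eta_i)$ and $X$, all vanish. It therefore suffices to exhibit one example with $m\leq C_d'(K/S+K^{1/d})$.

Let $s$ be the largest integer with $0\leq s\leq K^{1/d}$ and $\binom{2s+d}{d-1}\leq S$. It exists because $S\geq d$. Put
\[
 Q=\binom{s+d-1}{d-1},\qquad N=\lceil K/Q\rceil,\qquad m=2N+2s-1.
\]
Maximality of $s$ shows that $Q$ is at least a positive multiple of $\min\{S,K^{1-1/d}\}$, with a factor depending only on $d$. Thus $m$ has the required size.

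Write $x=(\tau,x')\in\R\times\R^{d-1}$. Choose a set $X'\subset\R^{d-1}$ of $Q$ points unisolvent for degree $s$, and take $X\subset\{1,\ldots,N\}\times X'$. Each point of $X$ has a product Lagrange polynomial of degree at most $N-1$ in $\tau$ and at most $s$ in $x'$. The squares of these polynomials, multiplied by affine functions, interpolate arbitrary values and gradients on $X$. They lie in the span of the monomials
\begin{equation}\label{eq:monomials}
 \tau^{l-|\beta|}(x')^\beta,\qquad l\leq m,\quad|\beta|\leq\min\{l,2s+1\}.
\end{equation}
By the choice of $s$, we can choose $y_1,\ldots,y_S\in\R^{d-1}$ so that, for each $|\beta|\leq2s+1$, there are weights $\vartheta_i$ with $\sum_i\vartheta_iy_i^\beta=1$ and $\sum_i\vartheta_iy_i^{\beta'}=0$ for all other $|\beta'|\leq2s+1$. Take $\eta_i=(1,\varepsilon y_i)$. As $\varepsilon\to0$, the element $\varepsilon^{-|\beta|}\sum_i\vartheta_i(\eta_i\cdot x)^l$ of $E_m$ tends to a nonzero multiple of the monomial \eqref{eq:monomials}. Surjectivity of a linear map is an open condition, so $E_m$ has the interpolation property for small $\varepsilon\ne0$.

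Finally, $G=(J^\delta)^TJ^\delta$ is analytic near $\delta=0$ and invertible for small $\delta>0$. Thus $s_{\min}(J^\delta)^{-2}\asymp\operatorname{tr}G^{-1}$ is comparable to a power of $\delta$. The bounds just proved place $\gamma$ in the range \eqref{eq:tradeoff}.
\end{proof}

The exponent decreases like $K/S$ until $S$ reaches order $K^{1-1/d}$, and its order then remains unchanged. The threshold in Theorem~\ref{thm:main} therefore governs typical clusters as well as the worst case.

\subsection{Noise-dependent limits for counting and recovery}

Suppose that $y=F\mu+e$ with $e\sim\mathcal N(0,\sigma^2I_M)$. Fix $\alpha\in(0,1)$, and let $\epsilon^2/\sigma^2$ be the $(1-\alpha)$-quantile of $\chi^2_M$. With global fits, the discrepancy rule of \cite{YangDeng2026} returns the least $k$ with $\mathcal R_k(y)\leq\epsilon$. Let $\mathcal M_K(a_0,\delta)$ consist of the configurations in $\mathcal M_K$ with all strengths at least $a_0$ and all mutual distances at least $\delta$. Write $\Phi$ for the standard normal distribution function and $W_1$ for the first Wasserstein distance. The exponents and the finite-difference examples below are familiar from \cite{Batenkov2021,LiuZhang2021,HeinrichKahn2018,Doss2023}. What Theorem~\ref{thm:main} adds is that $O(K^{1-1/d})$ temperature sensors attain them.

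\begin{proposition}\label{prop:minimax}
Let $K\geq2$, and let the design be $K$-resolving. There are $C,\delta_0>0$, which may also depend on $\alpha$, such that the following statements hold for $0<\delta\leq\delta_0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $a_0\delta^{2K-2}\geq C\sigma$, the discrepancy rule returns the true count with probability at least $1-\alpha$ for every $\mu\in\mathcal M_K(a_0,\delta)$.
\item Every estimator of the count errs with probability at least $\Phi(-Ca_0\delta^{2K-2}/\sigma)$ for some $\mu\in\mathcal M_K(a_0,\delta)$.
\item Over $\mu\in\mathcal M_K$ of total strength one, $\inf_{\widehat\mu}\sup_\mu\mathbb E\,W_1(\widehat\mu,\mu)\asymp\sigma^{1/(2K-1)}$ as $\sigma\to0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $k$ be the true count, and take $\delta_0\leq1$. On the event $\norm e_2\leq\epsilon$, we have $\mathcal R_k(y)\leq\epsilon$. If $k\geq1$, Proposition~\ref{prop:residual} gives $\mathcal R_{k-1}(F\mu)\gtrsim a_0\delta^{2K-2}$. This residual exceeds $2\epsilon$ when $C$ is large, and then $\mathcal R_{k-1}(y)>\epsilon$. This proves (i).

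For an interior point $c$ and a unit vector $v$, put $\lambda_q=\sum_{j=0}^q(-1)^j\binom qj\delta_{c+j\delta v}$. This is a finite difference of order $q$, so $\norm{F\lambda_q}_2\lesssim\delta^q$. The positive and negative parts of $a_0\lambda_{2K-2}$ belong to $\mathcal M_K(a_0,\delta)$ and have $K$ and $K-1$ atoms. Any test between two Gaussian means at distance $D$ has average error at least $\Phi(-D/(2\sigma))$, which gives (ii). The two parts of $2^{2-2K}\lambda_{2K-1}$ are probability measures with $K$ atoms each, at $W_1$-distance at least $\delta$. The same testing bound, with $\delta=\sigma^{1/(2K-1)}$, gives the lower bound in (iii).

For the upper bound, let $\lambda$ be a difference of two probability measures in $\mathcal M_K$, and let $\varphi$ be $1$-Lipschitz with $\varphi(c)=0$. Mollifying $\varphi$ at scale $\tau\leq1$ and applying \eqref{eq:upper} gives $|\lambda(\varphi)|\lesssim\tau+\tau^{2-2K}\mom\lambda$. Since $\mom\lambda$ is bounded, the choice $\tau=\min\{1,\mom\lambda^{1/(2K-1)}\}$ and Kantorovich duality yield
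\[
 W_1(\mu,\nu)\lesssim\mom{\mu-\nu}^{1/(2K-1)}\lesssim\norm{F\mu-F\nu}_2^{1/(2K-1)}.
\]
A least-squares estimator over this compact class satisfies $\norm{F\widehat\mu-F\mu}_2\leq2\norm e_2$. Taking expectations completes the proof.
\end{proof}

The minimax separation for counting is therefore of order $(\sigma/a_0)^{1/(2K-2)}$. For pairs, this shows that the square-root reference scale of \cite[Proposition~11]{YangDeng2026} is the minimax scale of the composite count problem.

\section{Discussion and conclusions}\label{sec:conclusions}

For at most $K$ constant sources in $\R^d$, order $K^{1-1/d}$ sensors are necessary and sufficient to match the resolution of the full temperature field, and order $K$ readings are enough. The different recovery tasks make different demands on a design. Total strength, weighted center and departure from a single source are controlled by $d+1$ sensors for every $K$. The sensitivity exponent of a generic cluster continues to improve until the number of sensors reaches the threshold.

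The results have three limitations. They concern the whole-space kernel, whose radial symmetry enters both sides of Theorem~\ref{thm:main}, so bounded domains may behave differently. The stability constants come from compactness, and their dependence on $K$ and on the design is not estimated. Finally, Proposition~\ref{prop:minimax} refers to global fits and does not guarantee that a local solver finds them. The best constant in front of $K^{1-1/d}$ remains open, as does the question of whether order $K^{1/d}$ sampling times common to all these sensors suffice.

\end{document}
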